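\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theo}{Theorem}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the minimal order of aggregate models for storage fleets with partial availability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many states a dynamical model needs in order to recognize the demand profiles that $N$ discharging storage devices can deliver without cross-charging. Under full availability, $N$ states are known to suffice. We show that, with one availability window per device, an exact model whose state depends continuously on demand may need $2^N-1$ states, and that no fleet needs more. For windows with a common start, generic power ratings, distinct times-to-discharge and positive laxities, the minimal order equals the number of increasing subsequences of the laxities, listed by time-to-discharge. We then let the model accept profiles of which a fraction $\delta\in[1/N,1)$ goes unserved. For linear filters driven by a memoryless function of demand, the worst-case order is $\exp(\Theta((1-\delta)\sqrt{N/\delta}))$, up to factors polynomial in $N$. This last lower bound uses availability sets with exponentially many intervals. For single windows, an order polynomial in $N$ and $1/\delta$ is enough.
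\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{torage} fleets are expected to supply a growing share of the flexibility of power networks, and many of their members, electric vehicles above all, are connected only part of the time. An operator would like to treat such a fleet as one dynamical system. The system should be driven by the aggregate demand alone, and constraints on its state should tell whether that demand can be met. A basic issue is how large this state has to be.

Aggregate models of low order have been studied widely. A battery model for thermostatic loads is given in \cite{hao}, and a multi-battery approximation for vehicles in \cite{altaha}. Reference \cite{elsaadany} guarantees realizability of a composite battery when power-to-energy ratios are uniform, while \cite{hanser} examines when a fleet behaves as one reservoir. For a discharging fleet with full availability there is an exact model with $N$ states. One may simulate the causal policy of \cite{pscc}, or integrate the demand above $N$ power thresholds \cite{tosg}, which amounts to a test on the load duration curve \cite{zachary}. Exact aggregate dynamics for vehicles sharing one charging horizon are used in \cite{recourse}.

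Angeli, Dong and Strbac \cite{source} carry the dispatch theory over to partial availability. Their method still simulates $N$ states, but its initial condition is a fixed point that depends on the entire demand signal. They show that a causal policy need not exist, and they describe the feasible set by one inequality for each subset of the horizon. A few of these inequalities suffice for a given unit commitment problem \cite{exact}, and related polymatroid descriptions cover more general devices \cite{mukhi}. The procurement cost of causal operation is studied in \cite{li}.

These results leave room for a small causal \emph{model}, whose states need not be the charge levels of any policy. We are not aware of an earlier lower bound that excludes one. The present paper makes three contributions.
\begin{itemize}
\item It finds the minimal order of an exact continuous model, linear or not, for every fleet with generic ratings whose devices are all available initially. The worst case is $2^N-1$, and it occurs with single windows.
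\item For single windows and equal ratings, it shows that the worst-case minimal order lies between $N(N+1)/2$ and $N^2$.
\item For general availability sets, it gives matching exponents for the order of approximate models built from integrators, as battery models and load duration tests are. For every fixed tolerance on unserved energy, even $99\%$, the worst-case order is $e^{\Theta(\sqrt N)}$.
\end{itemize}

The exact bounds combine Nerode's idea of separating histories by their continuations \cite{nerode} with a dimension argument like those used for nonlinear widths \cite{devore}. The approximate bounds rely on tools from communication complexity, where the exponent $\sqrt N$ is known for set disjointness \cite{razborov,aaronson}. Each tool is credited where it is used.

\section{Problem formulation and preliminary results}

\subsection{System description}

We use the fleet of \cite{source}, on a horizon $\cT=[0,T]$. Device $j\in\cN=\{1,\dots,N\}$ has rated power $\bar P_j>0$, initial energy $E_j>0$ and time-to-discharge $x_j=E_j/\bar P_j$. Its availability set $\cA_j\subseteq\cT$ is a finite union of intervals, and is called a \emph{window} if it is one interval. A \emph{schedule} consists of measurable signals $u_j$ with
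\[
0\le u_j\le \bar P_j\one_{\cA_j},\qquad \int_\cT u_j\,dt\le E_j .
\]
Relations between signals hold almost everywhere, $\mu$ is Lebesgue measure, and $a^+=\max\{a,0\}$. A \emph{demand} is a bounded measurable $d:\cT\to[0,\infty)$. Its minimum unserved energy is
\[
\cU(d)=\min_u\int_\cT\Big(d-\sum_j u_j\Big)^+dt .
\]
The minimum exists by convexity and weak compactness in $L^2$. The demand is \emph{feasible} if $\cU(d)=0$.

For $S\subseteq\cN$, write $\bar P(S)$ and $E(S)$ for the total rating and energy of $S$. The ratings are \emph{generic} if different sets have different total ratings, which fails only on finitely many hyperplanes. Let
\[
p_S(t)=\sum_{j\notin S:\,t\in\cA_j}\bar P_j,\qquad
e_S(d)=\int_\cT (d-p_S)^+dt .
\]
Thus $e_S(d)$ is the energy that $S$ must supply even if all other available devices run at full power. The next fact is a form of Gale's theorem \cite{gale}.

\begin{lemma}\label{cut}
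$\cU(d)=\max_{S\subseteq\cN}\,[e_S(d)-E(S)]$.
\end{lemma}
\begin{proof}
Both sides are $1$-Lipschitz in $L^1$, so we may assume that $d$ takes finitely many values. Split $\cT$ into finitely many cells $\Omega$ of constant demand and availability. Join a source to each device $j$ with capacity $E_j$. Join $j$ to each cell where it is available, with capacity $\bar P_j\mu(\Omega)$, and each cell to a sink, with capacity $\int_\Omega d$. The maximum flow is $\|d\|_1-\cU(d)$. The cheapest cut whose sink side contains exactly the devices $S$ has capacity
\[
E(S)+\int_\cT\min\{d,p_S\}\,dt=E(S)+\|d\|_1-e_S(d).
\]
The max-flow min-cut theorem gives the claim.
\end{proof}

\subsection{Aggregate models and objectives}

An \emph{aggregate model of order $n$} assigns to each demand a trajectory $z(t;d)\in\R^n$ with two properties.
\begin{enumerate}
\item \emph{State property:} $z(0;d)$ does not depend on $d$. If $z(s;d)=z(s;d')$ and $d=d'$ on $[s,t]$, then $z(t;d)=z(t;d')$.
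\item \emph{Continuity:} for each $t$, the map $d\mapsto z(t;d)$ is $L^1$-continuous on uniformly bounded sets of demands.
\end{enumerate}
The model also specifies arbitrary sets $\mathcal C(t)\subseteq\R^{n+1}$ and $\mathcal C_f\subseteq\R^n$. It \emph{accepts} $d$ if $(z(t;d),d(t))\in\mathcal C(t)$ for almost all $t$ and $z(T;d)\in\mathcal C_f$. All these data may depend on the fleet in any way. Continuity rules out packing many numbers into the digits of one.

A model is \emph{additive} if
\begin{equation}\label{additive}
z(t;d)=\int_0^t\phi(s,d(s))\,ds,
\end{equation}
where $\phi(s,\xi)$ is measurable in $s$, continuous in $\xi$ and bounded on bounded sets. A time-varying change of coordinates puts any system $\dot z=A(t)z+\phi(t,d)$ with bounded measurable $A$ in this form. The class therefore includes batteries with losses and leakage, energy totals above power thresholds over any periods, and any $n$ of the inequalities in \cite{source}.

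A model is \emph{$\delta$-accurate} if it accepts every feasible demand, and every accepted demand fulfils $\cU(d)\le\delta\|d\|_1$. It is \emph{exact} if this holds with $\delta=0$. Our objective is the least order of such models. All the lower bounds use the following observation.

\begin{lemma}\label{splice}
Consider a model that accepts all feasible demands, a demand $d$, and times $0=t_0<\dots<t_K=T$. Suppose that for each $r=1,\dots,K$ some feasible $d_r$ equals $d$ on $[t_{r-1},t_r]$ and has $z(t_{r-1};d_r)=z(t_{r-1};d)$. Then $d$ is accepted.
\end{lemma}
\begin{proof}
On $[t_{r-1},t_r]$, the input and state under $d$ coincide with those under $d_r$, which is accepted.
\end{proof}

\section{Characterization of the minimal order}

Call a nonempty set $S\subseteq\cN$ \emph{critical} if there is a measurable $\cW\subseteq\cT$, called a \emph{witness}, such that
\[
\mu(\cW\cap\cA_j)>x_j\ \ (j\in S),\quad
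\mu(\cW\cap\cA_j)<x_j\ \ (j\notin S).
\]
In words, a call for full power throughout $\cW$ would exhaust exactly the devices of $S$. Let $\cS$ be the family of critical sets.

\begin{theo}\label{main}
Every fleet has an exact additive model of order $|\cS|\le2^N-1$. If all devices are available on some initial interval of positive length, then the order of every exact model is at least the number of distinct values of $\bar P(S)$, $S\in\cS$. If, moreover, the ratings are generic, the minimal order equals $|\cS|$.
\end{theo}

The key step is that, for each critical $S$, a suitable continuation of the demand tests the past value of $e_S$ while all other energy constraints stay slack. This gives the next lemma, proved in Appendix \ref{apprank}.

\begin{lemma}\label{rank}
Let all devices be available on $[\tau,\tau+h]$, where $\tau,h>0$. Let $\cS'$ be a family of critical sets with witnesses in $[\tau,T]$. Consider the functions
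\[
f_S(t,\xi)=(\xi-p_S(t))^+,\qquad S\in\cS',
\]
for $0<t<\tau$ and $0\le\xi\le p_\emptyset(t)$, omitting the endpoints of availability intervals. The order of any exact model is at least the dimension of their span.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Use the states $\dot z_S=(d-p_S)^+$, $S\in\cS$, with constraints $d\le p_\emptyset$ and $z_S(T)\le E(S)$. Feasible demands are accepted, by Lemma \ref{cut}.

Let $d\le p_\emptyset$ be unfeasible. Take $R$ with $e_R(d)>E(R)$ and let $\cW=\{t:d(t)>p_R(t)\}$. Then $\int_\cW d>E(R)+\int_\cW p_R$, whence
\begin{equation}\label{violated}
\int_\cW d\,dt>\sum_j\bar P_j\min\{\mu(\cW\cap\cA_j),x_j\}.
\end{equation}
Shrink $\cW$ to a fraction $\theta<1$ of its measure in each interval of constant availability. For $\theta$ close to $1$, inequality \eqref{violated} persists and $\mu(\cW\cap\cA_j)\ne x_j$ for all $j$. Let $S=\{j:\mu(\cW\cap\cA_j)>x_j\}$. The right side of \eqref{violated} is $E(S)+\int_\cW p_S$, so $e_S(d)>E(S)$. Since $e_\emptyset(d)=0$, the set $S$ is nonempty, hence critical, and $d$ is rejected.

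For the lower bound, take $\tau>0$ inside the initial interval, so small that each critical set keeps a witness after $[0,\tau)$ is removed. For $t<\tau$,
\[
f_S(t,\xi)=(\xi-\bar P(\cN)+\bar P(S))^+,\quad 0\le\xi\le\bar P(\cN).
\]
Such functions with distinct breakpoints in $[0,\bar P(\cN))$ are linearly independent. Lemma \ref{rank} completes the proof.
\end{proof}

For windows $\cA_j=[0,b_j]$, the critical sets can be counted through the \emph{laxities} $\ell_j=b_j-x_j$.

\begin{theo}\label{subseq}
Let $\cA_j=[0,b_j]$, with $x_1<\dots<x_N$, positive laxities and generic ratings. The minimal order of an exact model equals the number of nonempty strictly increasing subsequences of $(\ell_1,\dots,\ell_N)$, counted as sets of indices. In particular, it is $2^N-1$ when $x_j=j$ and $b_j=2j$.
\end{theo}
\begin{proof}
Write $i\preceq j$ if $x_i\le x_j$ and $\ell_i\ge\ell_j$. The antichains of this partial order are the increasing subsequences. Taking maximal elements is a bijection from downward closed sets to antichains. By Theorem \ref{main}, it suffices to show that a nonempty set is critical if and only if it is downward closed.

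Let $S$ have witness $\cW$, and put $w(t)=\mu(\cW\cap[0,t])$. Both $w(t)$ and $t-w(t)$ are nondecreasing. Let $i\preceq j\in S$. If $b_i\ge b_j$, then $w(b_i)\ge w(b_j)>x_j\ge x_i$. Otherwise
\[
b_i-w(b_i)\le b_j-w(b_j)<\ell_j\le\ell_i ,
\]
and again $w(b_i)>x_i$. Hence $i\in S$.

Conversely, let $S\neq\emptyset$ be downward closed. For small $\eta>0$ set
\[
w(t)=\max_{j\in S}\min\{x_j+\eta,\,(t-\ell_j+\eta)^+\}.
\]
This function vanishes at $0$ and is piecewise linear with slopes $0$ and $1$. Thus $w(t)=\mu(\cW\cap[0,t])$ for $\cW=\{t\in\cT:\dot w=1\}$. For $j\in S$ we have $w(b_j)\ge x_j+\eta$. For $i\notin S$, each $j\in S$ has $x_j<x_i$ or $\ell_i<\ell_j$. In both cases the $j$-th term at $t=b_i$ is below $x_i$ when $\eta$ is small. Hence $\cW$ is a witness for $S$.
\end{proof}

Equal ratings remove the exponential growth for windows, but $N$ states are still too few.

\begin{corollary}\label{equal}
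Every fleet with windows and equal ratings has an exact additive model of order at most $N^2$. For the fleet $\bar P_j=1$, $x_j=j$, $\cA_j=[j-1,N+2j]$, every exact model has order at least $N(N+1)/2$.
\end{corollary}
\begin{proof}
Normalize the ratings to $1$. The sorted endpoints delimit $2N-1$ intervals, some possibly empty. In the $i$-th, $n_i\le\min\{i,2N-i\}$ devices are available. Integrate $(d-l)^+$ over it for $l=0,\dots,n_i-1$. This takes at most $N^2$ states. Under the constraint $d\le p_\emptyset$, every $e_S$ is a sum of some of them, so Lemma \ref{cut} gives an exact model.

For the stated fleet, apply Lemma \ref{rank} with $\tau=N$. By the proof of Theorem \ref{subseq}, shifted in time, every nonempty set has a witness in $[\tau,T]$. Let $\chi_{i,l}$ equal $(\xi-l)^+$ for $t\in(i-1,i)$, and zero elsewhere. The functions with $0\le l<i\le N$ are independent, while $\chi_{i,i}=0$ on the domain considered. Moreover $f_\emptyset=0$ and
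\[
f_S=\sum_{i=1}^N\chi_{i,l_i(S)},\qquad l_i(S)=|\{1,\dots,i\}\setminus S| .
\]
Given $l<i$, choose $S$ with $i\in S$, $i+1\notin S$ and $l_i(S)=l$. Obtain $S'$ by removing $i$ and, if $i<N$, inserting $i+1$. Then $f_S-f_{S'}=\chi_{i,l}-\chi_{i,l+1}$. The span therefore contains all $N(N+1)/2$ independent functions.
\end{proof}

\section{On the order of approximate models}

Exact models must resolve arbitrarily small shortfalls. We now ask what additive models gain from a tolerance. Let $n(N,\delta)$ be the least $n\ge1$ such that every fleet of $N$ devices, on any horizon, has a $\delta$-accurate additive model of order at most $n$.

\begin{theo}\label{approx}
There are absolute constants $c,C>0$ such that, for $1/N\le\delta<1$ and $\kappa=(1-\delta)\sqrt{N/\delta}$,
\[
cN^{-2}e^{c\kappa}\le n(N,\delta)\le CN^3e^{C\kappa}.
\]
The lower bound already holds for devices with equal ratings and equal energies, whose availability sets may have exponentially many intervals.
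\end{theo}

The exponent is of order $N$ at $\delta=1/N$ and of order $\sqrt N$ for each fixed $\delta$. The order becomes polynomial only when the guaranteed served fraction $1-\delta$ falls to $O(\log N/\sqrt N)$.

For the lower bound, proved in Appendix \ref{applower}, we construct two demands that a small model cannot distinguish. One is feasible, and the other overloads a hidden set of devices. For the upper bound, proved in Appendix \ref{appupper}, we estimate all the cuts of Lemma \ref{cut} from a common set of integrals.

\section{Discussion and Interpretations}

\subsection{Availability sets with few intervals}

The many intervals in Theorem \ref{approx} are necessary. Suppose that the availability sets have $J\ge1$ intervals in total. Each nonzero $p_S(t)$ lies in $[\bar P_j,N\bar P_j]$ for some $j$. Round it up to the nearest threshold of the form $\bar P_j(1+\delta)^i$, with $j\in\cN$ and $0\le i\le\lceil\log_{1+\delta}N\rceil$. This lowers $(\xi-p_S)^+$ by at most $\delta\xi$.

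On each interval of constant availability, integrate the demand above zero and above every threshold. Require each rounded $e_S$ to be at most $E(S)$. The result is a $\delta$-accurate additive model of order $O(JN\log(2N)/\delta)$. For windows, the exponential order in Theorem \ref{subseq} is thus a cost of exactness.

\subsection{Nonlinear approximate models}

Additivity cannot be dropped from Theorem \ref{approx} either. Dispatch the devices greedily in a fixed order, and keep their charge levels and the cumulative demand as states. Each device maps the residual demand to its output in an $L^1$-Lipschitz way, so this is a model of order $N+1$.

The usual argument for greedy matchings applies. If $S$ is the set of devices that end empty, the served energy is at least $E(S)$, and also at least $\int\min\{d,p_S\}$. For feasible $d$ these two bounds sum to at least $\|d\|_1$. Accepting when at least half of the demand is served is therefore $\frac12$-accurate. Additive models need $e^{\Theta(\sqrt N)}$ states for the same worst-case guarantee.

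\section{Examples}

\subsection{Two devices}

The example against causal dispatch in \cite{source} has $x=(3,6)$ and windows $[0,5]$ and $[0,12]$. Its laxities $(2,6)$ increase. If its ratings are changed to $(1,2)$, Theorem \ref{subseq} gives minimal order $3$. Hence no pair of continuous state variables, charge levels or otherwise, can track feasibility. If both windows are $[0,12]$, the laxities decrease and the order is $2$. In general, full availability leaves only the $N$ subsequences of length one, which recovers the $N$ thresholds of \cite{tosg}.

\subsection{Random fleets}

Let the windows start together and the ratings be generic. Draw all times-to-discharge and laxities independently, from two continuous distributions on bounded positive intervals. A given set of $k$ devices forms an increasing subsequence with probability $1/k!$. The expected minimal order is therefore
\[
\sum_{k=1}^N\binom Nk\frac1{k!}=e^{(2+o(1))\sqrt N},
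\]
with the asymptotics from \cite{lifschitz}. For $N=500$, the term $k=22$ alone exceeds $10^{17}$.

\section{Conclusions}

The $N$-state description of a fully available fleet does not extend to partial availability once the state must be computed causally and continuously. Exact models need up to $2^N-1$ states, and approximate additive models need $e^{\Theta(\sqrt N)}$ states in the worst case at any fixed tolerance. Two questions remain open: the order of nonlinear models for small fixed $\delta$ and general availability sets, and the sharp polynomial order of approximate models for windows.

\appendices

\section{Proof of Lemma \ref{rank}}\label{apprank}

Decreasing $h$ and enlarging the witnesses, we may assume that each witness contains $I=[\tau,\tau+h]$.

i) \emph{A demand that makes one constraint tight.}
Fix $S\in\cS'$ with witness $\cW$, and let $w_j=\mu(\cW\cap\cA_j)$. Define
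\[
u_j=\bar P_j\min\{1,x_j/w_j\}\one_{\cW\cap\cA_j},\qquad g_S=\sum_j u_j .
\]
Devices in $S$ run below rated power and end empty. The others run at rated power and keep some energy. On $\cW$ we have $g_S-p_S=\sum_{j\in S}u_j$, so $e_S(g_S)=E(S)$.

We claim that $e_R(g_S)<E(R)$ for every nonempty $R\ne S$. At all times,
\begin{equation}\label{pointwise}
(g_S-p_R)^+\le\sum_{j\in R}u_j .
\end{equation}
If $R\not\subseteq S$, the right side has integral below $E(R)$. If $R\subsetneq S$, then on $I$ the right side is positive and a device of $S\setminus R$ is available and below rated power. So \eqref{pointwise} is strict on $I$, and the claim follows.

ii) \emph{The state determines $e_S$.}
Choose $\gamma>0$ no larger than any $E_j$, any of the slacks $E(R)-e_R(g_S)$ above, or any of the integrals $\int_I(g_S-p_S)$, for $S\in\cS'$. For $\theta\in[0,\gamma]$ put $g_{S,\theta}=g_S-(\theta/h)\one_I$. This is a demand, and $e_S(g_{S,\theta})=E(S)-\theta$.

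Call a demand $v$ a \emph{history} if it vanishes after $\tau$, $v\le p_\emptyset$ and $\|v\|_1\le\gamma$. Histories are feasible by Lemma \ref{cut}. Each $e_R$ is additive over demands with disjoint supports, so the same lemma gives
\[
v+g_{S,\theta}\ \text{is feasible}\iff e_S(v)\le\theta .
\]
Suppose that histories $v,v'$ give the same state at $\tau$, and that $\theta:=e_S(v)<e_S(v')$. Apply Lemma \ref{splice} with $d_1=v'$ and $d_2=v+g_{S,\theta}$. It shows that the unfeasible demand $v'+g_{S,\theta}$ is accepted, which contradicts exactness. Hence $z(\tau;v)$ determines $e_S(v)$ for all $S\in\cS'$.

iii) \emph{Dimension.}
Let $m$ be the dimension of the span. Choose sets $S_k\in\cS'$ and points $(t_i,\xi_i)$ such that the $m\times m$ matrix $M=[f_{S_k}(t_i,\xi_i)]$ is invertible. The $f_S$ are locally constant in $t$, so the $t_i$ may be taken distinct. For small $\epsilon$ and $s\in(0,\epsilon)^m$,
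\[
v_s=\sum_{i=1}^m\xi_i\one_{[t_i,t_i+s_i]}
\]
is a history, and $(e_{S_k}(v_s))_k=Ms$. Thus $s\mapsto z(\tau;v_s)$ is a continuous injection of an open subset of $\R^m$ into $\R^n$. Invariance of domain gives $n\ge m$.

\section{Proof of Theorem \ref{approx}: lower bound}\label{applower}

\subsection{The fleet and two indistinguishable demands}

Write $[m]=\{1,\dots,m\}$. Fix integers $q\ge4$, $K\ge1$ and $m\ge k\ge1$, with $mq\le N$. All devices have unit rating and energy $\bar E$. Label $mq$ of them by pairs $(i,a)\in[m]\times[q]$, and let the rest be always unavailable.

The horizon consists of $K$ cycles and a final phase. Cycle $r$ has one slot $I_{r,y}$ of length $2$ for each $y\in[q]^m$. In that slot, device $(i,a)$ is available if and only if $y_i=a$. In the final phase, each labelled device has a private slot of length $\bar E$, in which it alone is available.

We consider sets $S=\bigcup_i\{i\}\times S_i$, with $S_i\subset[q]$ and $|S_i|=2$. Given distributions $\pi^\pm$ on $\{0,\dots,m\}$, let $\nu_S^\pm$ be the law of the following random $y$. Draw $p$ from $\pi^\pm$, and a uniform $p$-element set $Z\subseteq[m]$. Then draw each $y_i$ independently and uniformly, from $[q]\setminus S_i$ if $i\in Z$ and from $S_i$ otherwise. In the slots labelled $y$ we have $p_S(t)=p$.

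The next lemma adapts the pattern matrix method of Sherstov \cite{sherstov}. It keeps both demands close to these symmetric laws, which will let us respect the energy limit of each device.

\begin{lemma}\label{pair}
Let $\pi^\pm$ have equal moments up to order $D$, and let $0<\eta\le1$. Consider an additive model of order $n$, with $nK\le\eta^22^{D-1}$. There are a set $S$ as above, nonnegative measures $\epsilon^\pm$ on $[q]^m$ of mass at most $\eta$, and $\{0,k\}$-valued demands $d^\pm$ on the cycles, such that:
\begin{enumerate}
\item in each slot $I_{r,y}$, $d^\pm=k$ for a time $\nu_S^\pm(y)+\epsilon^\pm(y)$;
\item $d^+$ and $d^-$ give the same state at the end of each cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
Densities, norms and inner products refer to the uniform probability on $[q]^m$. Let $V$ be the span of the $nK$ components of the functions
\[
\Phi_r(y)=\int_{I_{r,y}}[\phi(t,k)-\phi(t,0)]\,dt .
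\]

Put $h_i=\frac q2\one_{S_i}-1$. Given $Z$, the density of $y$ is $\prod_i(1+\beta_ih_i(y_i))$, where $\beta_i=-2/(q-2)$ for $i\in Z$ and $\beta_i=1$ otherwise. Hence $\nu_S^+-\nu_S^-$ has density
\[
\psi_S(y)=\sum_{J\subseteq[m]}c_J\prod_{i\in J}h_i(y_i),
\]
where $c_J$ is the difference of the means of $\prod_{i\in J}\beta_i$ under the two laws. These coefficients do not depend on $S$, and $|c_J|\le2$. The mean of $\prod_{i\in J}\beta_i$ given $p$ is a polynomial in $p$ of degree at most $|J|$. So $c_J=0$ for $|J|\le D$.

Now draw the $S_i$ independently and uniformly. Then $\Ex h_i(a)=0$ and
\[
\Ex[h_i(a)h_i(b)]=\sigma(q\one_{a=b}-1),\quad
\sigma=\frac{q-2}{2(q-1)}<\frac12 .
\]
The kernel $\prod_{i\in J}(q\one_{y_i=y_i'}-1)$ represents the orthogonal projection $\Pi_J$ onto functions that depend only on the coordinates in $J$ and have zero mean in each of them. These projections are mutually orthogonal. For every function $v$, therefore,
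\[
\Ex\langle\psi_S,v\rangle^2=\sum_Jc_J^2\sigma^{|J|}\|\Pi_Jv\|_2^2\le2^{1-D}\|v\|_2^2 .
\]
Summing over an orthonormal basis of $V$, we find $S$ for which the projection $\Pi_V\psi_S$ has $L^2$ norm, and hence $L^1$ norm, at most $\eta$. Let $\epsilon^-$ and $\epsilon^+$ have as densities the positive and negative parts of $\Pi_V\psi_S$, respectively. With $\nu^\pm=\nu_S^\pm+\epsilon^\pm$, the measure $\nu^+-\nu^-$ has density $\psi_S-\Pi_V\psi_S$, which is orthogonal to $V$.

Since $\nu^\pm(y)\le2$, Lyapunov's convexity theorem gives a subset of $I_{r,y}$ of measure $\nu^\pm(y)$ over which $\phi(t,k)-\phi(t,0)$ has integral $\nu^\pm(y)\Phi_r(y)/2$. Set $d^\pm=k$ on these subsets. The two state increments over cycle $r$ differ by $\frac12\sum_y(\nu^+(y)-\nu^-(y))\Phi_r(y)=0$.
\end{proof}

We serve $d^\pm$ as follows. For a time $\nu_S^\pm(y)$, the $p$ available devices outside $S$ share the power $\min\{k,p\}$ equally, and the $m-p$ available devices of $S$ share $(k-p)^+$. For the remaining time $\epsilon^\pm(y)$, all $m$ available devices share the power $k$ equally. The ratings are respected because $k\le m$.

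Let $F^\pm\le k$ be the mean of $(k-p)^+$ under $\pi^\pm$. By the symmetry of $\nu_S^\pm$, one cycle costs each device at most
\begin{equation}\label{cost}
\frac{F^\pm/2+\eta k}{m}\ \ \text{in }S,\qquad
\frac{k/(q-2)+\eta k}{m}\ \ \text{outside }S .
\end{equation}

\subsection{The case $\delta\le1/24$}

Here $N\ge24$. Take $q=4$, $K=1$, $m=\lfloor N/4\rfloor$, $k=\lfloor1/(24\delta)\rfloor$, $\bar E=k/m$ and $\eta=1/(12k)$. Then $1\le k\le m/2$ and $mk\ge N/(240\delta)$.

Paturi's theorem \cite{paturi} gives an absolute $c_0>0$ such that, for $1\le k\le m/2$, any polynomial within $1/3$ of $\one_{p<k}$ on $\{0,\dots,m-1\}$ has degree at least $c_0\sqrt{mk}$. If $Q$ is within $1/6$ of $(k-p)^+$ on $\{0,\dots,m\}$, then $Q(p)-Q(p+1)$ is such a polynomial. So $(k-p)^+$ is at distance more than $1/6$ from the polynomials of degree at most $D=\lfloor c_0\sqrt{mk}\rfloor$. By linear programming duality, there are distributions $\pi^\pm$ with equal moments up to order $D$ and $F^+-F^->1/3$.

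Suppose that a $\delta$-accurate additive model has $n\le\eta^22^{D-1}$, and apply Lemma \ref{pair}. Both bounds in \eqref{cost} are at most $\bar E$. Thus $d^+$, followed by zero demand, is feasible.

Let $E_0=(F^-/2+\eta k)/m$. Extend both demands in the same way, by requesting unit power for a time $\bar E-E_0$ in the private slot of each device of $S$. The extended $d^-$ is feasible by \eqref{cost}, so the extended $d^+$ is accepted by Lemma \ref{splice}. However, $|S|=2m$ gives
\[
e_S(d^+)-E(S)\ge F^+-2mE_0=F^+-F^--2\eta k>\tfrac16 ,
\]
while $\delta\|d^+\|_1\le\delta k(3+\eta)<1/6$. This contradiction shows that $n>2^D/(288k^2)$, which implies the stated bound.

\subsection{The case $\delta>1/24$}

Let $\rho=1-\delta$, so that $\kappa\le5\rho\sqrt N$. If $\rho\sqrt N\le11$, the bound is trivial for small $c$. Otherwise take $q=K=\lceil10/\rho\rceil\le11/\rho<\sqrt N$, $m=\lfloor N/q\rfloor$, $k=1$, $\bar E=4/m$ and $\eta=1/q$.

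We use a variant of \v{S}palek's dual polynomial \cite{spalek}. Put $M=4q+1$ and $D=\lfloor\sqrt{m/M}\rfloor\ge\rho\sqrt N/35-1$. On the $D+2$ nodes $0$, $1$ and $Mj^2$, $1\le j\le D$, define $\omega(p)=\prod_{p'\ne p}(p'-p)^{-1}$, the product being over the other nodes. Up to a common sign these are divided difference weights, so they annihilate polynomials of degree at most $D$. Also $\omega(0)>0>\omega(1)$, and
\[
\frac{|\omega(Mj^2)|}{\omega(0)}
=\frac{2\,(D!)^2}{(Mj^2-1)(D-j)!\,(D+j)!}\le\frac1{2qj^2}.
\]
The normalized positive and negative parts $\pi^\pm$ of $\omega$ thus have equal moments up to order $D$. They satisfy $F^+=\pi^+(0)\ge1-1/q$ and $F^-=\pi^-(0)=0$.

Suppose that a $\delta$-accurate additive model has $nq\le\eta^22^{D-1}$. Apply Lemma \ref{pair}, with zero demand in the final phase. By \eqref{cost}, a cycle of $d^-$ costs each device at most $3/(qm)$, and a cycle of $d^+$ at most $1/m$. So the demand $d_r$ that follows $d^-$ for $r-1$ cycles, follows $d^+$ in cycle $r$, and then vanishes is feasible. By Lemma \ref{splice}, $d^+$ is accepted. But
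\[
\frac{\cU(d^+)}{\|d^+\|_1}\ge\frac{qF^+-2m\bar E}{q(1+\eta)}\ge\frac{q-9}{q+1}>\delta .
\]
Hence $n>2^{D-1}/q^3\ge2^{D-1}N^{-3/2}$, as required.

\section{Proof of Theorem \ref{approx}: upper bound}\label{appupper}

\subsection{Preliminaries}

The absolute constant $C$ may change from line to line. Let $\Ch_r$ be the Chebyshev polynomial of degree $r$. If $Q(y)=\sum_{i\le r}Q_iy^i$ is bounded by $1$ in modulus on $[0,1]$, then
\begin{equation}\label{coeff}
\sum_i|Q_i|\le3\cdot6^r .
\end{equation}
Indeed, its coefficients in the basis $\Ch_i(2y-1)$ have modulus at most $2$, and the moduli of the coefficients of $\Ch_i(2y-1)$ sum to $\Ch_i(3)\le6^i$. The next lemma is a standard passage from a factorization to low rank; see \cite{lee}.

\begin{lemma}\label{lowrank}
Let $Q$ be as above and $0<\eta<1$. Let $\alpha_B,\beta_S$ be Euclidean vectors of norm at most $\sqrt2$, indexed by subsets of $\cN$. There are vectors $a_B,b_S$ of dimension at most $CN144^r/\eta^2$ with
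\[
|\langle a_B,b_S\rangle-Q(\langle\alpha_B,\beta_S\rangle)|\le\eta .
\]
\end{lemma}
\begin{proof}
The vectors $\bigoplus_i|Q_i|^{1/2}\alpha_B^{\otimes i}$ and $\bigoplus_i\mathrm{sign}(Q_i)|Q_i|^{1/2}\beta_S^{\otimes i}$ give zero error. By \eqref{coeff}, their squared norms are at most $\Gamma=3\cdot12^r$. By the Johnson--Lindenstrauss lemma \cite{jl}, any $M\ge2$ such vectors can be mapped to dimension $C\Gamma^2\eta^{-2}\log M$ with inner products preserved to within $\eta$. Here $M\le2^{N+1}$.
\end{proof}

Unequal ratings are handled through random sets. For $\xi>0$ and an integer $l\ge0$, let $B_l(t,\xi)$ contain each device $j$ available at time $t$ independently, with probability $1-e^{-l\bar P_j/\xi}$. Then
\begin{equation}\label{poisson}
\Pr[B_l(t,\xi)\subseteq S]=e^{-lp_S(t)/\xi}.
\end{equation}
Only expectations over these sets are used, so the models are deterministic. All integrands are set to zero at $\xi=0$. Both models below have one extra state that records $\|d\|_1$. Let $\rho=1-\delta$.

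\subsection{The case $\rho\ge1/32$}

The function $(1+\ln y)^+$ is Lipschitz on $[0,1]$. By Jackson's theorem it is within $\delta/4$ of a polynomial $\sum_{l=0}^Lc_ly^l$ with $L\le C/\delta$. Hence
\begin{equation}\label{jackson}
\Big|(1-u)^+-\sum_lc_le^{-lu}\Big|\le\delta/4\qquad(u\ge0),
\end{equation}
and $\sum_l|c_l|\le6^{L+1}$ by \eqref{coeff}. Put $\eta=\delta\,6^{-L-1}/8$ and $h=\lceil\log_2(2/\eta)\rceil\le C/\delta$. We claim that there are vectors of dimension at most $CNe^{C\sqrt{Nh}}$ with
\begin{equation}\label{contain}
|\langle a_B,b_S\rangle-\one_{B\subseteq S}|\le2\eta\qquad(B,S\subseteq\cN).
\end{equation}

If $h\ge N$, use an exact factorization of dimension $2^N$. Otherwise, following the idea of \cite{bcwz}, put $r_i=\lceil\sqrt{N/i}\rceil$, $r=\lceil\sqrt{Nh}\rceil$ and
\[
G(u)=\frac{\Ch_r(1+\frac{h-u}N)}{\Ch_r(1+\frac hN)}
\prod_{i=1}^h\Ch_{r_i}\Big(1-\big(1-\cos\tfrac\pi{2r_i}\big)\frac ui\Big).
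\]
The quotient and each factor of the product equal $1$ at $u=0$ and have modulus at most $1$ on $[0,N]$. The $i$-th factor vanishes at $u=i$. On $[h,N]$ the quotient has modulus at most $2^{1-h}\le\eta$, because $\Ch_r(1+y)\ge2^{r\sqrt y-1}$ for $y\in[0,1]$. So $G(|B\setminus S|)$ is within $\eta$ of $\one_{B\subseteq S}$.

The degree of $G$ is at most $5\sqrt{Nh}$, and $1/\eta\le2^h\le2^{\sqrt{Nh}}$. Lemma \ref{lowrank}, with $Q(y)=G(Ny)$, $\alpha_B=\one_B/\sqrt N$ and $\beta_S=\one_{\cN\setminus S}/\sqrt N$, proves the claim.

Now use \eqref{additive} with $\phi(t,\xi)=\xi\sum_lc_l\,\Ex\,a_{B_l(t,\xi)}$. By \eqref{poisson}--\eqref{contain},
\[
|\langle z(T),b_S\rangle-e_S(d)|\le\tfrac\delta2\|d\|_1\qquad(S\subseteq\cN).
\]
Accept when $\langle z(T),b_S\rangle\le E(S)+\frac\delta2\|d\|_1$ for all $S$. By Lemma \ref{cut} the model is $\delta$-accurate. Its order is at most $CNe^{C\sqrt{N/\delta}}$, and $\sqrt{N/\delta}\le32\kappa$.

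\subsection{The case $\rho<1/32$}

For $N\le1024$ the exact model suffices. Otherwise we may assume $\rho\ge N^{-1/2}$, since raising $\rho$ to this value strengthens the requirement and changes the bound by a constant factor. Put $s=\lceil4\rho N\rceil$, $r=\lceil\sqrt{32\rho s}\rceil\le2+12\rho\sqrt N$ and
\[
H(u)=\frac12\left[1-\frac{\Ch_r(1+(1-u)/s)}{\Ch_r(1+1/s)}\right].
\]
Then $H(0)=0$ and $0\le H\le1$ on $[0,s]$. Since $\Ch_r(1+1/s)\ge1+r^2/s\ge1+32\rho$, we also have $H\ge8\rho$ on $[1,s]$.

Sort the devices by energy, and let $\cL$ be any of the $N+1$ initial segments. Call $S$ \emph{admissible} for $\cL$ if $\cL\subseteq S$ and $|S\setminus\cL|\le s$. For such $S$, define $K_\cL(B,S)=H(|B\setminus S|)$ if $|B\setminus\cL|\le s$, and $K_\cL(B,S)=1$ otherwise. This kernel vanishes if $B\subseteq S$, and lies in $[8\rho,1]$ if not. When $|B\setminus\cL|\le s$,
\[
\frac{|B\setminus S|}s=\frac{|B\setminus\cL|}s-\frac{\langle\one_{B\setminus\cL},\one_{S\setminus\cL}\rangle}s
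\]
is an inner product of vectors of norm at most $\sqrt2$. Apply Lemma \ref{lowrank} with $Q(y)=H(sy)$, and add one coordinate for the remaining sets $B$. We obtain vectors $a_B^\cL,b_S^\cL$ of dimension at most $CN144^r/\rho^2$ whose inner products are within $\rho/2$ of $K_\cL$.

For each $\cL$, let $z^\cL$ integrate $d(t)\,\Ex\,a^\cL_{B_1(t,d(t))}$. The total order is at most $CN^3e^{C\rho\sqrt N}\le CN^3e^{C\kappa}$. Write $Y_S=\int_\cT d\,(1-e^{-p_S/d})\,dt$. By \eqref{poisson},
\[
8\rho Y_S-\tfrac\rho2\|d\|_1\le\langle z^\cL(T),b_S^\cL\rangle\le Y_S+\tfrac\rho2\|d\|_1 .
\]
Moreover $\frac12\int\min\{d,p_S\}\le Y_S\le\int\min\{d,p_S\}$. Accept when
\begin{equation}\label{test}
\langle z^\cL(T),b_S^\cL\rangle\ge\tfrac32\rho\|d\|_1
\end{equation}
for every $\cL$ and every admissible $S$ with $E(S)\le\|d\|_1/2$.

If $d$ is feasible, Lemma \ref{cut} gives $\int\min\{d,p_S\}\ge\|d\|_1/2$ for these sets. So $Y_S\ge\|d\|_1/4$, and \eqref{test} holds.

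If $\cU(d)>\delta\|d\|_1$, some $S_0$ has
\[
E(S_0)+\int_\cT\min\{d,p_{S_0}\}\,dt<\rho\|d\|_1 .
\]
Let $\cL=\{j:E_j\le\|d\|_1/(4N)\}$ and $S=S_0\cup\cL$. Then $|S\setminus\cL|\le4\rho N$, $E(S)\le\|d\|_1/2$ and $Y_S<\rho\|d\|_1$. Hence \eqref{test} fails and $d$ is rejected. The model is $\delta$-accurate, which completes the proof.

\end{document}
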